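# Entropy cannot be approximated using linear rank functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A submodular objective is often optimized or learned through a simpler surrogate, such as a tree-structured bound, a cut function, a coverage function or a sum of ranks of subspaces. We show that these surrogates cannot approximate Shannon entropy. We construct $n$ random bits whose entropy function is a factor $n^{\Omega(1)}$ away from every set function that obeys Ingleton's inequality. This class contains all of the above and their sums, over all fields. Measured per variable, the error is $1/2-o(1)$ bits. This is optimal, since the guess $|S|/2$ always achieves $1/2$. The bits come from rounding a Gaussian vector whose covariance is a Kronecker power of one $4\times4$ matrix, and a polynomial gap also holds for log-determinant objectives. We then prove that no other family of surrogates achieves a constant factor: a cone of non-decreasing submodular functions that is closed under grouping of variables either contains all entropy functions in its closure, or has an unbounded gap.

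## 1 Introduction

Entropy and mutual information are standard objectives in sensor placement and feature selection [1]. The submodular functions that are easiest to optimize have a more combinatorial form. Examples are cuts, coverage functions, sums of rank functions of linear matroids, and deep submodular functions. Several of these families have convex relaxations with constant integrality gap [2, 3].

Sesh Kumar and Bach [4] connect the two sides. They bound a submodular function by the formulas that decompose entropy over a graphical model, and they maximize the bound in place of the function. For trees, their bound is a cut function plus a modular function. Their approach raises a basic question: *is there a simpler family of submodular functions that can stand in for entropy, up to a constant factor?*

Many of the usual surrogates are themselves entropies [5]. In the other direction, every non-decreasing submodular function on $n$ elements is within a factor $\sqrt n$ of the square root of a modular function [6]. General submodular functions can be polynomially far from coverage functions [7, 8, 9]. These lower bounds rest on the matroids of Balcan and Harvey [7], and they do not say whether entropies are hard to approximate.

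The known obstruction for entropies is Ingleton's inequality [10]. It holds for dimensions of sums of subspaces, but fails for some discrete distributions [11, 12] and some Gaussian ones [13]. The size of the failure on four variables has been studied closely, both for entropies [14] and for principal minors [15, 16]. It is small: the violations found in [14] are below one tenth of the joint entropy. Entropic and linear notions of graph width have also been separated [17]. We know of no earlier unbounded factor between entropies and sums of linear rank functions.

In coding theory, non-linear codes can beat linear codes [18], even by polynomial factors [19, 20]. Those results concern rates under exact decoding constraints. They compare with codes over a single field, and they exploit a mismatch between characteristics. A surrogate, however, may add rank functions over different fields, and a multiplicative approximation need not preserve any decoding constraint.

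Our results are as follows.

- In Section 4 we construct $n$ bits whose entropy function is not approximated within a factor $n^c$ by any function obeying Ingleton's inequality, where $c>0$ is an absolute constant. The per-variable error tends to its largest possible value, $1/2$. The tools are developed in Sections 2 and 3.
- In the same section we show that non-decreasing submodular surrogates of this kind cannot even rank sets with a margin of $n^{-c}$, although the entropies of the sets differ by a factor $n^c$.
- In Section 5 we treat arbitrary classes closed under sums and grouping. If such a class approximates all entropy functions within some constant, then it approximates them to arbitrary precision.
- In Section 6 we obtain the explicit gap $n^{1/300}$ for log-determinants and for discrete entropies. We also obtain a polynomial gap for Bayesian networks with two parents per node.

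Amplifying a violated inequality by a product is an idea found in [20]. Using Kronecker powers to push conditional entropies to their extremes recalls polarization [21]. The argument of Section 5 is in the spirit of the self-improvement arguments of James [22] and Matoušek [23] for norms and metrics.

**Notations.** Set functions are defined on the subsets of a finite set $V$ and vanish at $\varnothing$. A *polymatroid* is a non-decreasing submodular set function. The *entropy function* of finite-valued random variables $(X_i)_{i\in V}$ is $H(S)=H(X_S)$. Entropies and $\log$ are in base two, and we use standard facts of information theory from [24]. We say that $F$ *approximates $H$ within $\gamma$* if $H(S)\leqslant F(S)\leqslant\gamma H(S)$ for all $S$. The principal submatrix of $\Sigma$ indexed by $S$ is $\Sigma_S$. We write $123$ for $\{1,2,3\}$, and so on.

## 2 Ingleton functions

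This section defines the class of surrogates and derives the one inequality about them that we need. Proofs omitted from the main text are in the appendix.

### 2.1 Definition and examples

Let
$$\mathcal A=\{1,\ 2,\ 34,\ 123,\ 124\},\qquad \mathcal B=\{12,\ 13,\ 14,\ 23,\ 24\}.$$
We call $F$ an *Ingleton function* if, for all pairwise disjoint sets $S_0,S_1,\dots,S_4\subseteq V$, the function $g(J)=F(S_0\cup\bigcup_{j\in J}S_j)$ satisfies
$$\sum_{a\in\mathcal A}g(a)\leqslant\sum_{b\in\mathcal B}g(b).\tag{1}$$
We do not require $F$ to be monotone. Ingleton functions form a closed convex cone, and their restrictions to subsets of $V$ are again Ingleton functions.

**Proposition 1 (Examples).** *The following are Ingleton functions:*

*(a) modular functions of arbitrary sign;*

*(b) linear rank functions $S\mapsto\dim\sum_{i\in S}U_i$, for subspaces $U_i$ of a finite-dimensional vector space over any field;*

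*(c) weighted coverage functions, cut functions, and the tree bounds of [4] for any submodular function;*

*(d) $\psi\circ F$, where $F$ is an Ingleton polymatroid and $\psi$ is concave and non-decreasing with $\psi(0)=0$.*

Facility location functions are weighted coverage functions. Deep submodular functions [3] are built from modular functions by sums and by the operation in (d). Both families are therefore included.

### 2.2 An inequality on product sets

Let $O$ be a finite set, possibly empty, disjoint from $\{1,2,3,4\}$. For an integer $T\geqslant1$, put
$$V=(\{1,2,3,4\}\cup O)^T,\qquad L=|O|+2.$$
Draw $a_1,\dots,a_T$ from $\mathcal A$ and $b_1,\dots,b_T$ from $\mathcal B$, uniformly and independently. Define the random sets
$$A=\prod_{t=1}^T(a_t\cup O),\qquad B=\prod_{t=1}^T(b_t\cup O).\tag{2}$$
The members of $\mathcal A$ have average size two, so $\mathbb E|A|=|B|=L^T$.

**Proposition 2 (Product inequality).** *Every Ingleton function $F$ on $V$ satisfies $\mathbb E F(A)\leqslant\mathbb E F(B)$.*

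**Proof.** Fix all factors of a product set except the $t$-th. For $j=1,\dots,4$, let $S_j$ be the product with $\{j\}$ in position $t$, and let $S_0$ be the product with $O$ in that position. These sets are disjoint. By Eq. (1), replacing the random factor $a_t\cup O$ by $b_t\cup O$ does not decrease the expectation of $F$. Do this for $t=1,\dots,T$ in turn. ∎

## 3 Gaussian models

We now construct bits that are almost independent on $A$ and highly compressible on $B$.

### 3.1 Bounds on rounded Gaussian vectors

Let $G=(G_i)_{i\in V}$ be a centered Gaussian vector with covariance $\Sigma$, where $V$ is ordered. For a vector of offsets $u\in[0,1)^V$, define
$$X_i=\lfloor G_i+u_i\rfloor\bmod 2,$$
and let $H_u$ be the entropy function of these bits.

Let $S$ be a set with $\Sigma_S$ nonsingular. For $i\in S$, let $d_i$ be the variance of $G_i$ given $(G_j)_{j\in S,\,j<i}$. These *pivots* are the diagonal entries of $D$ in the factorization $\Sigma_S=MDM^\top$, with $M$ unit lower triangular and $D$ diagonal. Their product is $\det\Sigma_S$. For $\alpha\in(0,1/2]$, put
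$$P_\Sigma(S)=\sum_{i\in S}d_i^{-\alpha},\qquad Q_\Sigma(S)=\operatorname{tr}\big[(\Sigma_S)^\alpha\big].$$
Large pivots make the bits nearly independent, while small eigenvalues make them compressible.

**Proposition 3 (Entropy bounds).** *For every $u$,*
$$H_u(S)\geqslant|S|-P_\Sigma(S).\tag{3}$$
*If $u$ is uniform on $[0,1)^V$, then for every $\delta\in(0,1]$,*
$$\mathbb E_uH_u(S)\leqslant\alpha^{-1}\delta^{-2\alpha}Q_\Sigma(S)+2\sqrt\delta\,|S|.\tag{4}$$

### 3.2 Kronecker powers

**The base matrix.** Consider
$$K_0=\begin{pmatrix}5&4&4&4\\4&5&4&4\\4&4&5&19/9\\4&4&19/9&5\end{pmatrix}.$$
The vectors $(1,-1,0,0)$ and $(0,0,1,-1)$ are eigenvectors, with eigenvalues $1$ and $26/9$. On their orthogonal complement, $K_0$ acts as $\left(\begin{smallmatrix}9&8\\8&64/9\end{smallmatrix}\right)$, which has determinant zero and positive trace. Hence $K_0$ is positive semidefinite. The principal submatrices that we need have the following spectra.

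| Index set | Eigenvalues |
|---|---|
| $1$ or $2$ | $5$ |
| $34$ | $64/9,\ 26/9$ |
| $123$ or $124$ | $13,\ 1,\ 1$ |
| any $b\in\mathcal B$ | $9,\ 1$ |

The ten eigenvalues attached to $\mathcal A$ have product $7030400/81>86000$, whereas $3.1^{10}<82000$. The rescaled matrix $K=K_0/3.1$ therefore satisfies
$$\prod_{a\in\mathcal A}\det K_a>1,\qquad \det K_b=(3/3.1)^2<1\quad(b\in\mathcal B).\tag{5}$$

As functions of $\alpha$, both $\frac15\sum_{a\in\mathcal A}P_K(a)$ and $Q_K(b)$ equal $2$ at $\alpha=0$. Their derivatives there are $-\frac15\ln\prod_a\det K_a$ and $\ln\det K_b$, which are negative by Eq. (5). We can thus fix absolute constants $\alpha\in(0,1/2]$ and $\eta\in(0,1)$ such that
$$\frac15\sum_{a\in\mathcal A}P_K(a)\leqslant2-\eta,\qquad Q_K(b)\leqslant2-\eta\quad(b\in\mathcal B).\tag{6}$$

**Amplification.** In a Kronecker power, a pivot or an eigenvalue is a product of $T$ numbers. Eq. (5) makes most pivots on $A$ exponentially large and most eigenvalues on $B$ exponentially small. This turns a small violation of Ingleton's inequality into an almost total one.

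**Proposition 4 (Polarization).** *Let $V,A,B,L$ be as in Section 2.2. Put $\varepsilon=(1-\eta/L)^T$ and $C_0=2+1/\alpha$. There are bits indexed by $V$ whose entropy function $H$ satisfies*
$$\mathbb E\big[|A|-H(A)\big]\leqslant\varepsilon L^T,\qquad \mathbb E H(B)\leqslant C_0\,\varepsilon^{1/4}L^T.$$

**Proof.** Let $K'=K\oplus I_O$ and $\Sigma=(K')^{\otimes T}$, and order $V$ lexicographically. For a product set $S=\prod_tS_t$ we have $\Sigma_S=\bigotimes_tK'_{S_t}$. This matrix is nonsingular for the sets in Eq. (2).

The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors. The same holds for pivots, because a Kronecker product of unit lower triangular matrices is unit lower triangular. By Eq. (6),
$$\mathbb E P_\Sigma(A)=\Big(|O|+\frac15\sum_{a\in\mathcal A}P_K(a)\Big)^T\leqslant\varepsilon L^T,\qquad Q_\Sigma(B)=\prod_t\big(|O|+Q_K(b_t)\big)\leqslant\varepsilon L^T.$$

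Eq. (3) now gives the first claim for every $u$. Eq. (4) with $\delta=\sqrt\varepsilon$ gives
$$\mathbb E_u\mathbb E H_u(B)\leqslant\big(\alpha^{-1}\varepsilon^{1-\alpha}+2\varepsilon^{1/4}\big)L^T\leqslant C_0\,\varepsilon^{1/4}L^T.$$
Some $u$ does at least as well as this average, and we take $H=H_u$. ∎

## 4 Inapproximability of entropies

Our main result follows by comparing Propositions 2 and 4.

**Proposition 5 (Polynomial gap).** *There is a constant $c>0$ with the following property. For all large $n$, there are $n$ binary random variables with entropy function $H$ such that, for every Ingleton function $F$:*

*(a) if $F$ approximates $H$ within $\gamma$, then $\gamma\geqslant n^c$;*

*(b) some nonempty set $S$ satisfies $|F(S)-H(S)|\geqslant(\tfrac12-n^{-c})|S|$.*

**Proof.** Take $O=\varnothing$, so that $L=2$, and let $T$ be the largest integer with $4^T\leqslant n$. Use the bits of Proposition 4, together with $n-4^T$ constant bits. Then $\varepsilon=n^{-\Omega(1)}$.

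If $H\leqslant F\leqslant\gamma H$, then Proposition 2 gives
$$(1-\varepsilon)2^T\leqslant\mathbb E H(A)\leqslant\mathbb E F(A)\leqslant\mathbb E F(B)\leqslant\gamma\,\mathbb E H(B)\leqslant\gamma C_0\varepsilon^{1/4}2^T.$$
This proves (a) for a small enough $c$.

For (b), let $\tau$ be the maximum of $|F(S)-H(S)|/|S|$ over nonempty $S$. Since $\mathbb E|A|=|B|=2^T$,
$$(1-\varepsilon-\tau)2^T\leqslant\mathbb E F(A)\leqslant\mathbb E F(B)\leqslant(C_0\varepsilon^{1/4}+\tau)2^T.$$
Hence $\tau\geqslant\frac12(1-\varepsilon-C_0\varepsilon^{1/4})$. ∎

**Tightness.** Part (b) is asymptotically optimal. The entropy of $|S|$ bits lies in $[0,|S|]$, so the modular function $|S|/2$ always has error at most $|S|/2$. In the worst case, the best Ingleton function, chosen with full knowledge of the distribution, does essentially no better than this guess.

In part (a), polynomial growth is the right order. By [6], every polymatroid is approximated within $\sqrt n$ by a function $(\sum_{i\in S}w_i)^{1/2}$ with $w_i\geqslant0$. This is an Ingleton function by Proposition 1. The worst-case factor is therefore $n^{\Theta(1)}$.

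**Comparing sets.** For maximization, it would be enough for a surrogate to prefer clearly the sets of much larger entropy. This also fails.

**Proposition 6 (No ranking with a margin).** *There is a constant $c>0$ such that, for all large $n$, some entropy function $H$ of $n$ bits has the following property. For every Ingleton polymatroid $F$, there are sets $S$ and $S'$ with*
$$H(S)\geqslant n^c\max\{1,H(S')\}\qquad\text{and}\qquad F(S')\geqslant(1-n^{-c})F(S).$$

In a choice between these two sets, $S'$ is almost optimal for the surrogate, yet it collects at most a fraction $n^{-c}$ of the optimal entropy.

Some margin is necessary in this statement. For small $t>0$, the coverage function $S\mapsto\sum_{Z\not\supseteq S}t^{H(Z)}$ preserves every strict inequality between values of $H$. Indeed, it equals a constant minus a quantity between $t^{H(S)}$ and $2^nt^{H(S)}$.

## 5 Arbitrary classes of surrogates

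One might try to avoid Proposition 5 by adding building blocks that violate Ingleton's inequality. We show that a constant factor remains impossible until the class captures every entropy function.

A *class of surrogates* $\mathcal C$ assigns to each finite set $V$ a nonempty convex cone $\mathcal C(V)$ of polymatroids. We require it to be closed under *grouping*: if $F\in\mathcal C(V)$ and $(S_j)_{j\in V'}$ is any finite family of subsets of $V$, then $J\mapsto F(\bigcup_{j\in J}S_j)$ belongs to $\mathcal C(V')$. Coverage functions form such a class, and so do non-negative combinations of linear rank functions. Any collection of polymatroids generates one.

**Proposition 7 (All or nothing).** *Let $\mathcal C$ be a class of surrogates. Suppose that, for some constant $\gamma$, every entropy function of finitely many bits is approximated within $\gamma$ by a member of $\mathcal C$. Then every entropy function, on any finite set $V$, lies in the closure of $\mathcal C(V)$.*

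The proof does not use Gaussians. Its ground set consists of all Boolean functions on a large uniform probability space. After averaging over permutations of that space, a surrogate takes the same value on all families of independent uniform blocks with given sizes. An entropy function outside the closure then forces the value per bit to grow by a fixed factor when the blocks become longer and fewer. Repeating this step exceeds any constant.

## 6 Extensions

**Log-determinants.** The information that noisy observations carry about a Gaussian vector has the form $\frac12\log\det(I+\Sigma_S)$. For this objective we obtain an explicit exponent. The proof uses traces of powers of principal submatrices, whose submodularity was studied in [25].

**Proposition 8 (Explicit exponent).** *Let $n=4^T$ with $T\geqslant1$, and let $\Sigma=K_0^{\otimes T}$. For some $\lambda>0$, no Ingleton function approximates $S\mapsto\log\det(I+\lambda\Sigma_S)$ within $n^{1/300}$. The same holds for the entropy function of some $n$ finite-valued random variables.*

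**Sparse directed models.** The gap persists for distributions that factorize in a sparse directed acyclic graph. For such a distribution, the directed bound of [4] is exact on the full set.

**Proposition 9 (Bayesian networks).** *With a smaller constant $c$, Proposition 5(a) holds for the $n$ variables of a binary Bayesian network in which every node has at most two parents.*

## 7 Conclusion

Entropy and dimension are both submodular, but entropy is not a constant-factor perturbation of dimension. The gap is polynomial for bits and for Gaussian observations, and the per-variable error is as large as it can be. A constant factor is impossible for every class of surrogates whose closure misses even one entropy function.

We have not determined the optimal exponent, which for finite-valued variables lies between $1/300$ and $1/2$. Proposition 7 gives an unbounded gap, and we do not know whether that gap is always polynomial. Our results also leave open the approximation of entropies by sums of rank functions of non-representable matroids.

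## References

[1] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. UAI, 2005.

[2] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. IPCO, 2007.

[3] W. Bai, W. S. Noble and J. Bilmes. Submodular maximization via gradient ascent: the case of deep submodular functions. NeurIPS, 2018.

[4] K. S. Sesh Kumar and F. Bach. Maximizing submodular functions using probabilistic graphical models. arXiv:1309.2593, 2013.

[5] R. Iyer. Explicit entropic constructions for coverage, facility location, and graph cuts. arXiv:2601.12724, 2026.

[6] M. Goemans, N. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. SODA, 2009.

[7] M.-F. Balcan and N. Harvey. Submodular functions: learnability, structure, and optimization. arXiv:1008.2159.

[8] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden. Sketching valuation functions. SODA, 2012.

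[9] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma and M. Singh. On the approximation of submodular functions. Preprint, 2013.

[10] A. W. Ingleton. Representation of matroids. In *Combinatorial Mathematics and its Applications*, Academic Press, 1971.

[11] F. Matúš and M. Studený. Conditional independences among four random variables I. *Combin. Probab. Comput.*, 1995.

[12] D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *J. Comput. Syst. Sci.*, 2000.

[13] S. Shadbakht and B. Hassibi. On the entropy region of Gaussian random variables. Preprint, 2011.

[14] F. Matúš and L. Csirmaz. Entropy region and convolution. *IEEE Trans. Inf. Theory*, 2016. arXiv:1310.5957.

[15] H. T. Hall and C. R. Johnson. Bounded ratios of products of principal minors of positive definite matrices. Preprint, 2008.

[16] T. Boege and L. Bouthat. Sharp inequalities for products of principal minors of positive definite matrices. arXiv:2606.23632, 2026.

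[17] M. Lanzinger, T. C. Merkl and D. Suciu. Separating notions of graph width: the adaptive, normal, linear, entropic, and submodular width. arXiv:2609.40018, 2026.

[18] R. Dougherty, C. Freiling and K. Zeger. Insufficiency of linear coding in network information flow. *IEEE Trans. Inf. Theory*, 2005.

[19] E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Trans. Inf. Theory*, 2009.

[20] A. Blasiak, R. Kleinberg and E. Lubetzky. Lexicographic products and the power of non-linear network coding. FOCS, 2011.

[21] E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory*, 2009.

[22] R. C. James. Uniformly non-square Banach spaces. *Ann. of Math.*, 1964.

[23] J. Matoušek. Ramsey-like properties for bi-Lipschitz mappings of finite metric spaces. *Comment. Math. Univ. Carolin.*, 1992.

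[24] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[25] S. Friedland and S. Gaubert. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.*, 2013.

[26] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edition, Chapter 17. Cambridge University Press, 2011.

## A Proof of Proposition 1

(a) Both sides of Eq. (1) have five terms, and each of the indices $1,\dots,4$ occurs equally often on the two sides. Modular functions therefore give equality.

(b) This is Ingleton's theorem [10], applied to the four subspaces $\sum_{i\in S_0\cup S_j}U_i$.

(c) For $R\subseteq V$, the function $S\mapsto1[S\cap R\neq\varnothing]$ is a linear rank function. Coverage functions are non-negative combinations of these. Cut functions and tree bounds have the form
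$$m(S)-\sum_{i<j}w_{ij}1[i,j\in S],$$
with $m$ modular and $w_{ij}\geqslant0$. It remains to note that
$$-1[i,j\in S]=1[S\cap\{i,j\}\neq\varnothing]-1[i\in S]-1[j\in S].$$

(d) On the finite range of $F$, the function $\psi$ is a non-negative combination of the maps $x\mapsto\min\{x,\mu\}$ with $\mu\geqslant0$. It suffices to treat the polymatroid $\min\{F,\mu\}$. Let $g$ be the function in Eq. (1) for this truncation.

If no term on the right-hand side is truncated, the inequality follows from the one for $F$. Otherwise $g(b)=g(1234)=\mu$ for some $b\in\mathcal B$. By symmetry, we may assume that $b=12$ or $b=13$.

If $b=12$, add the inequalities
$$g(13)+g(14)\geqslant g(1)+g(134),\qquad g(23)+g(24)\geqslant g(2)+g(234),$$
$$g(134)+g(234)\geqslant g(34)+\mu,\qquad g(12)+\mu\geqslant g(123)+g(124).$$

If $b=13$, add the inequalities
$$g(12)+g(14)\geqslant g(1)+g(124),\qquad g(23)+g(24)\geqslant g(2)+g(34),\qquad g(13)\geqslant g(123).$$
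∎

## B Proof of Proposition 3

**Lower bound.** Since $X_j$ is a function of $G_j$, the chain rule gives
$$H_u(S)\geqslant\sum_{i\in S}H\big(X_i\mid(G_j)_{j\in S,\,j<i}\big).$$
Under this conditioning, $G_i+u_i$ is normal with variance $d_i$. Shifting it by one flips $X_i$. Hence the conditional bias $\beta=|\Pr(X_i=0)-\Pr(X_i=1)|$ is at most the total variation distance between $\mathcal N(0,d_i)$ and $\mathcal N(1,d_i)$. This distance is at most $(2\pi d_i)^{-1/2}$, so
$$\beta\leqslant\min\{1,d_i^{-1/2}\}\leqslant d_i^{-\alpha}.$$
By concavity of the binary entropy $h_2$, a bit with bias $\beta$ has entropy at least $1-\beta$. Summing over $i$ proves Eq. (3).

**Upper bound.** Let $Y=G_S+\delta N$, where $N$ is an independent standard normal vector. For fixed $u$, data processing gives
$$H_u(S)=I(X_S;Y)+H(X_S\mid Y)\leqslant I(G_S;Y)+\sum_{i\in S}H(X_i\mid Y_i).$$
For $x\geqslant0$ we have $\alpha\ln(1+x)\leqslant\ln(1+x^\alpha)\leqslant x^\alpha$. Therefore
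$$I(G_S;Y)=\tfrac12\log\det(I+\delta^{-2}\Sigma_S)\leqslant\alpha^{-1}\delta^{-2\alpha}Q_\Sigma(S).$$

Let $p_i(u)$ be the probability that $X_i\neq\lfloor Y_i+u_i\rfloor\bmod2$. Fano's inequality gives
$$H(X_i\mid Y_i)\leqslant h_2(p_i(u))\leqslant2\sqrt{p_i(u)}.$$
For real $x,y$ and uniform $u_i$, the integers $\lfloor x+u_i\rfloor$ and $\lfloor y+u_i\rfloor$ differ with probability at most $|x-y|$. Thus $\mathbb E_up_i(u)\leqslant\delta\,\mathbb E|N_i|\leqslant\delta$. Jensen's inequality now gives Eq. (4). ∎

## C Proof of Proposition 6

Fix an integer $L\geqslant2$ so large that
$$1+\frac4{5(L^2-1)}\leqslant(1-\eta/L)^{-1/32}.$$
Take $|O|=L-2$, and let $T$ be the largest integer with $(L+2)^T\leqslant n$. Use the bits of Proposition 4, padded with constant bits. Put
$$\xi=\varepsilon^{1/32}=n^{-\Omega(1)},\qquad r=\xi^3L^T.$$
Note that $r\geqslant\varepsilon L^T=(L-\eta)^T\geqslant1$.

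Each factor of $A$ has size $L-1$, $L$ or $L+1$, with probabilities $2/5$, $1/5$ and $2/5$. Hence
$$\mathbb E\frac{L^T}{|A|}=\Big(1+\frac4{5(L^2-1)}\Big)^T\leqslant\xi^{-1}.$$
Markov's inequality and Proposition 4 give
$$\Pr\big(|A|<2\xi^2L^T\big)\leqslant2\xi,\qquad \Pr\big(|A|-H(A)>\xi^2L^T\big)\leqslant\xi^{30},\qquad \Pr\big(H(B)>r\big)\leqslant C_0\xi^5.$$
For large $n$, it follows that $H(A)\geqslant r/\xi$ with probability at least $1-3\xi$, and that $H(B)\leqslant r$ with probability at least $1-\xi$.

Let $S$ minimize $F$ among the sets of entropy at least $r/\xi$, and put $\mu=F(S)$. Let $S'$ maximize $F$ among the sets of entropy at most $r$. By Proposition 1(d), $\min\{F,\mu\}$ is an Ingleton function. Proposition 2 then gives
$$(1-3\xi)\mu\leqslant\mathbb E\min\{F(A),\mu\}\leqslant\mathbb E\min\{F(B),\mu\}\leqslant F(S')+\xi\mu.$$
Thus $F(S')\geqslant(1-4\xi)F(S)$, while $H(S)\geqslant\xi^{-1}\max\{1,H(S')\}$. ∎

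## D Proof of Proposition 7

Suppose that the entropy function $H_0$ of $W=(W_1,\dots,W_d)$ is not in the closure of $\mathcal C(\{1,\dots,d\})$. In this proof, $S$ and $R$ range over the nonempty subsets of $\{1,\dots,d\}$. A map between finite sets is *equidistributed* if all points of its codomain have the same number of preimages.

**A violated inequality.** By separation from a closed convex cone, there are coefficients $\lambda_S,\mu_S\geqslant0$ such that
$$\sum_S\lambda_Sg(S)\leqslant\sum_S\mu_Sg(S)\quad\text{for all }g\in\mathcal C(\{1,\dots,d\}),\tag{7}$$
while $H_0$ violates this inequality. After a slight increase, we may assume that all $\mu_S$ are positive.

For $i\in S$, define the integers
$$\kappa_{S,i}=\max\big\{0,\ \lceil H(W_i\mid (W_j)_{j\in S,\,j<i})\rceil-1\big\},\qquad \kappa_S=\sum_{i\in S}\kappa_{S,i},\qquad \rho_S=\lfloor H_0(S)\rfloor+1.$$
Both $\kappa_S$ and $\rho_S$ are within $d$ of $H_0(S)$. Replacing $W$ by many independent copies scales up the violation, so we may assume that
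$$\theta:=\frac{\sum_S\lambda_S\kappa_S}{\sum_S\mu_S\rho_S}>1.$$
Fix a common multiple $C\geqslant2$ of the $\rho_S$ with $C\geqslant\max_S\kappa_S$. Fix an integer $k>C$ such that $W$ takes fewer than $2^k$ values.

**An exactly uniform model.** Let $\zeta=2^{-e}$ for an integer $e\geqslant1$. We claim that, for all large $w$, the set $\Omega_0=\{0,1\}^{kw}$ carries the following objects.

1. Maps $Y_{S,i}:\Omega_0\to\{0,1\}^{w\kappa_{S,i}}$ for $i\in S$, such that $(Y_{S,i})_{i\in S}$ is equidistributed for each $S$.
2. Sets $E_S\subseteq\Omega_0$ of size $(1-\zeta)|\Omega_0|$ and equidistributed maps $Z_S:E_S\to\{0,1\}^{w\rho_S}$, such that on $E_S$ every $Y_{R,i}$ with $i\in R\cap S$ is a function of $Z_S$.

We use the privacy amplification theorem [26]. It states that if $U,U'$ are finite-valued and $\kappa<H(U\mid U')$, then from $w$ independent copies of $U$ one can compute $\kappa w$ bits that are uniform and independent of the corresponding copies of $U'$, up to total variation $o(1)$.

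By rounding probabilities to multiples of $2^{-kw}$, define $W'=(W'_1,\dots,W'_d)$ on the uniform space $\Omega_0$ so that its law is within $o(1)$ of that of $w$ independent copies of $W$. Apply privacy amplification to each $i\in S$ in increasing order, skipping those with $\kappa_{S,i}=0$. This gives functions $Y_{S,i}$ of $W'_i$ whose joint law over $i\in S$ is within $o(1)$ of uniform. Changing these maps on $o(|\Omega_0|)$ points makes the law exactly uniform. This proves item 1.

Since $\rho_S>H_0(S)$, the variable $W'_S$ lies with probability $1-o(1)$ in a typical set of size $o(2^{w\rho_S})$. Discard the points where $W'_S$ is atypical or where some $Y_{R,i}$ was changed. Partition the remaining points according to the value of $W'_S$. Cut each part into cells of size $(1-\zeta)2^{(k-\rho_S)w}$, which is an integer for $w\geqslant e$, and discard the remainders.

Only $o(|\Omega_0|)$ points are discarded in total, so at least $2^{w\rho_S}$ cells remain. Let $E_S$ be the union of exactly that many cells, and let $Z_S$ be the index of the cell. On $E_S$, the value of $Z_S$ determines $W'_S$, and hence every $Y_{R,i}$ with $i\in R\cap S$. This proves item 2.

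**A symmetric surrogate.** Let $\Omega$ be a finite set, whose size is chosen at the end. Take $V=\{0,1\}^\Omega$, and let $H$ be the entropy function of the bits $(v(\omega))_{v\in V}$, with $\omega$ uniform on $\Omega$. By assumption, some $F\in\mathcal C(V)$ satisfies $H\leqslant F\leqslant\gamma H$. The function $H$ is invariant under permutations of $\Omega$. By averaging, we may assume that $F$ is invariant too.

A *configuration of type $(N,w,m)$* consists of a set $E\subseteq\Omega$ of size $N$ and $m$ maps $E\to\{0,1\}^w$ that are jointly equidistributed. We call these maps *blocks*. To a configuration we attach the set $D\subseteq V$ of all $v$ whose restriction to $E$ is a function of a single block. If $m=0$, then $D=\varnothing$.

Two configurations of the same type differ by a permutation of $\Omega$. Hence, for $m\geqslant1$,
$$\sigma(N,w,m)=\frac{F(D)}{wm}$$
depends only on the type. Whenever the types involved exist, it has the following properties.

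(i) $\sigma(N,w,m)$ is non-increasing in $m$. Indeed, the value of $F$ on a subfamily of the blocks is a submodular function of that subfamily. It vanishes on the empty subfamily and depends only on the number of blocks, so it is concave in that number.

(ii) $\sigma(N,w,jm)\leqslant\sigma(N,jw,m)$, because concatenating blocks in groups of $j$ enlarges $D$.

(iii) $\sigma(|\Omega|,w,m)\geqslant1$, because $H(D)=wm$ when $E=\Omega$.

(iv) $\sigma(N,w,1)\leqslant\frac\gamma w\big(w+1+(1-N/|\Omega|)\log|\Omega|\big)$. Indeed, the bits in $D$ are determined by whether $\omega\in E$, together with the value of the block if $\omega\in E$, or $\omega$ itself otherwise.

**One amplification step.** Suppose that $w$ is large enough for the uniform model, that $C$ divides $m$, and that $2^{kwm}$ divides $N\leqslant|\Omega|$. Put $N'=(1-\zeta)^mN$. We show that
$$\sigma(N',Cw,m/C)\geqslant\theta\,\sigma(N,w,Cm).\tag{8}$$

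Choose $E\subseteq\Omega$ of size $N$ and an equidistributed map $E\to\Omega_0^m$. This gives $m$ independent copies of the uniform model on $E$. Split each copy of $Y_{R,i}$ into $\kappa_{R,i}$ blocks of $w$ bits. Let $D_i$ be the set of all $v\in V$ whose restriction to $E$ is a function of one such block, for some $R\ni i$ and some copy. Write $D_S=\bigcup_{i\in S}D_i$.

By item 1, $D_S$ contains the set attached to a configuration of type $(N,w,m\kappa_S)$. Since $\kappa_S\leqslant C$, property (i) gives
$$F(D_S)\geqslant wm\kappa_S\,\sigma(N,w,Cm).$$

Next, consider the $N'$ points of $E$ that are mapped into $E_S^m$. By item 2, the $m$ copies of $Z_S$ form a configuration of type $(N',w\rho_S,m)$ on these points, and its attached set contains $D_S$. Applying (ii) with $j=C/\rho_S$, and then (i), gives
$$F(D_S)\leqslant wm\rho_S\,\sigma(N',w\rho_S,m)\leqslant wm\rho_S\,\sigma(N',Cw,m/C).$$

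The function $S\mapsto F(D_S)$ is a grouping of $F$, so it satisfies Eq. (7). Substituting the two bounds proves Eq. (8).

**Iteration.** Choose the parameters in the following order.

- Take $T\geqslant1$ with $\theta^T>3\gamma$, and put $M=C^{2T}$.
- Take $e$ with $\zeta=2^{-e}\leqslant1/(2kM^2)$.
- Take $w_0\geqslant e$ such that the uniform model exists for all $w\geqslant w_0$.
- Take $|\Omega|=2^{2kw_0M}$.

Start from the type $(|\Omega|,w_0,M)$. For $t=0,\dots,T-1$, apply Eq. (8) with $w=C^tw_0$ and $m=C^{2(T-t)-1}$.

These values of $m$ sum to at most $M$. Each step removes $em$ factors of two from $N$, so $N$ remains divisible by $2^{kw_0M}$ throughout. Since $wm\leqslant w_0M$, the divisibility condition holds at every step.

The final type is $(N_T,C^Tw_0,1)$, with $1-N_T/|\Omega|\leqslant\zeta M$. Properties (iii) and (iv) give
$$\theta^T\leqslant\sigma(N_T,C^Tw_0,1)\leqslant\gamma\,(2+2k\zeta M^2)\leqslant3\gamma.$$
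This contradicts the choice of $T$. ∎

## E Proof of Proposition 8

Take $O=\varnothing$, and write $J_\lambda(S)=\frac12\log\det(I+\lambda\Sigma_S)$. A change of variables shows that, for $x\geqslant0$,
$$\int_0^\infty\tfrac12\log(1+\lambda x)\,\lambda^{-5/4}\,d\lambda=c_1x^{1/4},$$
with $0<c_1<\infty$. Eigenvalues multiply under Kronecker products, so
$$\int_0^\infty\mathbb E J_\lambda(A)\,\lambda^{-5/4}d\lambda=c_1(s_{\mathcal A}/5)^T,\qquad \int_0^\infty\mathbb E J_\lambda(B)\,\lambda^{-5/4}d\lambda=c_1(s_{\mathcal B}/5)^T.$$
Here, by the table in Section 3.2,
$$s_{\mathcal A}=2\cdot5^{1/4}+(64/9)^{1/4}+(26/9)^{1/4}+2\cdot13^{1/4}+4>13.725,$$
$$s_{\mathcal B}=5(1+\sqrt3)<13.661.$$
Thus $s_{\mathcal A}/s_{\mathcal B}>1.00468>4^{1/300}$, and some $\lambda$ satisfies
$$\mathbb E J_\lambda(A)>n^{1/300}\,\mathbb E J_\lambda(B).\tag{9}$$
By Proposition 2, no Ingleton function approximates $J_\lambda$ within $n^{1/300}$.

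Since Eq. (9) is strict, the discrete statement follows once we show that $J_\lambda$ is a limit of entropy functions. Such limits form a closed convex cone that contains the non-negative modular functions. By [14, Theorem 1], if $H$ is an entropy function, this cone also contains
$$H^{\rm ti}(S)=H(S)-\sum_{i\in S}\big[H(V)-H(V\setminus\{i\})\big].$$

Let $Y=\sqrt\lambda\,G+N$, where $G$ is Gaussian with covariance $\Sigma$ and $N$ is an independent standard normal vector. Then $J_\lambda(S)=I(G;Y_S)$. Let $Y'_i$ be a finite quantization of $Y_i$, and let $H$ be the entropy function of $Y'$. The $Y'_i$ are independent given $G$, so
$$I(G;Y'_S)=H(S)-\sum_{i\in S}H(Y'_i\mid G),\qquad H(Y'_i\mid G)\leqslant H(V)-H(V\setminus\{i\}).$$
Hence $S\mapsto I(G;Y'_S)$ equals $H^{\rm ti}$ plus a non-negative modular function, and it lies in the cone. It converges to $J_\lambda$ along refining quantizations that generate the Borel sets. ∎

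## F Proof of Proposition 9

Take the $m=4^T$ bits $X_i$ of Proposition 4, with $O=\varnothing$ and the offsets fixed. Write $G=\Sigma^{1/2}N$, with $N$ standard normal. Each $G_i$ has variance $(5/3.1)^T\in[1,m]$.

Using $O(\log m)$ fair bits and a table of quantiles, each $N_j$ can be sampled within $m^{-10}$, except with probability $m^{-10}$. Fixed-point arithmetic then computes every $G_i+u_i$ within $m^{-4}$. The density of $G_i$ is at most one, so $G_i+u_i$ lies within $m^{-4}$ of an integer with probability $O(m^{-4})$; here we use that the density is unimodal. Thus a Boolean circuit with fan-in two and size $m^{O(1)}$, fed with fair bits, reproduces the whole vector $X$ except with probability $O(m^{-3})$.

By Fano's inequality, the entropy function $H'$ of the outputs differs from that of $X$ by $o(1)$ on every set. Therefore
$$\mathbb E H'(A)\geqslant(1-o(1))\sqrt m,\qquad \mathbb E H'(B)\leqslant m^{1/2-\Omega(1)}.$$

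The inputs and gates of the circuit form a binary Bayesian network with at most two parents per node. Given $n$, choose $m=n^{\Omega(1)}$ so that the network has at most $n$ nodes, and pad it with constant bits. An Ingleton function that approximates its entropy function within $\gamma$ restricts to one that approximates $H'$ within $\gamma$. Proposition 2 then gives $\gamma\geqslant m^{\Omega(1)}=n^{\Omega(1)}$. ∎
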